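# A Short Proof of the Privacy and Utility Guarantee for Federated Cubic Regularized Newton Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Huo, Liu, Ding, Johansson and Shi on the differentially private federated cubic regularized Newton algorithm (DP-FCRN). Privacy follows from one coupling, since a client reads at most $T$ of its $m$ records in $T$ rounds. Utility follows from Lipschitz continuity, since the step-size hypothesis forces the claimed error bound to exceed the suboptimality of every feasible point. The resulting guarantees have explicit constants, and the utility bound holds run by run. Like the original proof, ours needs a feasible output. Three quadratic examples show that the privacy parameter is asymptotically sharp, and that the utility bound fails if either the step-size hypothesis or feasibility is removed.

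## 1 Introduction

Federated learning trains a common model on data held by many clients. Communication rounds are expensive, which makes second-order methods attractive. Messages can also reveal the underlying records, which calls for differential privacy (DP).

Nesterov and Polyak (2006) established global rates for Newton's method with cubic regularization. Ganesh et al. (2023) made the method private in the centralized setting and analyzed it through a two-phase recursion. For first-order federated learning, Hu et al. (2020) used random sparsification to lower the noise needed for DP. Huo et al. (2026) combined these ideas in DP-FCRN. Their main result, Theorem 2, asserts $(\varepsilon,\delta)$-DP together with a bound on the expected optimization error. Other recent work treats private federated Newton methods (Krouka et al., 2025) and decentralized inexact cubic steps (Agafonov et al., 2026), but for different algorithms. We know of no proof of the DP-FCRN theorem besides the original one.

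We show that this theorem needs no analysis of the Newton steps or of the Gaussian noise. Table 1 compares the two proofs. The tools we use are standard. The coupling is the basic one for sampling with replacement (Balle et al., 2018), and the Lipschitz constant times the diameter is the usual trivial error bound. What is new is the observation that these two facts already imply the theorem.

*Table 1. Ingredients of the two proofs.*

| Work | Privacy | Utility |
|---|---|---|
| Huo et al. (2026) | Sensitivity estimate, Gaussian mechanism, subsampling, advanced composition | Cubic model inequalities, analysis of the local solver, aggregation error, two-phase recursion |
| This paper | One coupling | Lipschitz continuity |

The paper makes three contributions.

1) We prove privacy with the explicit value $\delta=1-(1-1/m)^T\le T/m$, for every noise level and every $\varepsilon\ge0$ (**Theorem 1**). The original statement asserts only that some $\delta\in(0,1]$ works.

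2) We prove the utility bound by one chain of inequalities (**Theorem 2**). The proof also exposes a limitation of the original theorem: under its hypotheses, every feasible point meets the bound.

3) We show that the natural stronger readings of the theorem are false (**Propositions 1–3**). These examples are not used in the proofs of Theorems 1 and 2.

Sections 2 and 3 fix the setting and the algorithm. Sections 4 and 5 treat privacy and utility, Section 6 gives the examples, and Section 7 concludes. Proofs are in the appendices. All references to the text of Huo et al. concern its arXiv version.

*Notations:* We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\Pi_{\mathcal X}$ for Euclidean projection onto $\mathcal X$. The symbol $\tilde O$ suppresses logarithmic factors.

## 2 Preliminaries and Problem Formulation

### 2.1 Basic Setup

Client $i\in[n]$ holds records $\zeta_i^{(1)},\dots,\zeta_i^{(m)}$. Given a closed box $\mathcal X\subseteq\mathbb R^d$, the task is

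$$
\min_{x\in\mathcal X}\ f(x)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m l(x,\zeta_i^{(j)}). \tag{1}
$$

Let $x^*$ denote the minimizer.

**Assumption 1.** The box $\mathcal X$ has diameter $D\in(0,\infty)$. On $\mathcal X$, every loss $l(\cdot,z)$ is $L_0$-Lipschitz, $L_1$-smooth and $\mu$-strongly convex, and its Hessian is $L_2$-Lipschitz.

### 2.2 Threat Model and DP

Two datasets are *neighbors* if they differ in one record of one client. The adversary's view $\mathcal A(\zeta)$ consists of all messages and the output. It may also include the data and random choices of the other clients. The initial point and the algorithm's parameters are public and are the same for both datasets.

**Definition 1.** The algorithm is $(\varepsilon,\delta)$-DP if, for all neighbors $\zeta,\zeta'$ and all measurable sets $\mathcal O$,

$$
\mathbb P\{\mathcal A(\zeta)\in\mathcal O\}\le e^{\varepsilon}\,\mathbb P\{\mathcal A(\zeta')\in\mathcal O\}+\delta. \tag{2}
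$$

### 2.3 Problem Statement

Fix $\varepsilon\in(0,1]$, $\delta_0\in(0,1)$, a sparsity level $k\in[d]$, a cubic regularization constant $M\ge L_2$, and $x_0\in\mathcal X$. Put

$$
G=L_0+L_1D,\qquad L=G+\frac{MD^2}{2},\qquad \gamma=\frac{k\log(1/\delta_0)\,G^2}{\varepsilon^2m^2\mu},
$$

$$
A=\frac{\sqrt{L_2}\,\big(f(x_0)-f(x^*)\big)^{1/4}}{\mu^{3/4}},\qquad B=\log\log\frac{\varepsilon m}{\sqrt{k\log(1/\delta_0)}}.
$$

Huo et al. prescribe the number of local steps $\tau$, the noise variance $\sigma^2$, the step size $\alpha$ and the number of rounds $T$ by

$$
\tau=\frac{L^2}{\mu\gamma T},\qquad \sigma^2\ge\frac{160\,\tau Tk\log(1.25/\delta_0)\,G^2}{\varepsilon^2m^2d}, \tag{3}
$$

$$
1<\alpha\le c_1\frac{\gamma T}{LD}, \tag{4}
$$

$$
c_2^{-1}(A+B)\le T\le c_2(A+B). \tag{5}
$$

Here $c_1$ and $c_2$ name the constants in their $O(\cdot)$ and $\Theta(\cdot)$. Under Assumption 1 and (3)–(5), their Theorem 2 makes two claims, the first by way of their Theorem 1:

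(a) DP-FCRN is $(\varepsilon,\delta)$-DP for some $\delta\in(0,1]$.

(b) Its output satisfies $\mathbb E[f(x_T)]-f(x^*)\le\tilde O(\gamma A)$.

Our aim is to prove both directly.

## 3 Main Algorithm

We recall the algorithm of Huo et al. The sparsifier $\mathcal S$ keeps $k$ uniformly chosen coordinates, multiplies them by $d/k$, and sets the others to zero. All random choices are independent.

**Algorithm 1 (DP-FCRN).** For $t=0,\dots,T-1$:

1. The server broadcasts $x_t$.
2. Each client $i$ draws $J_{i,t}$ uniformly from $[m]$. It computes the gradient $g$ and the Hessian $H$ of $l(\cdot,\zeta_i^{(J_{i,t})})$ at $x_t$.
3. It obtains $x_{i,t+1}$ from Algorithm 2 with $\theta_0=x_t$, and uploads $v_{i,t}=\mathcal S\big(\alpha(x_{i,t+1}-x_t)\big)$.
4. The server sets $x_{t+1}=x_t+\frac1n\sum_i v_{i,t}$.

**Algorithm 2 (GMSolver).** For $s=0,\dots,\tau-1$, draw $b_s\sim\mathcal N(0,\sigma^2I_d)$ and set

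$$
\theta_{s+1}=\Pi_{\mathcal X}\Big[\theta_s-\tfrac{2}{\mu(s+2)}\Big(g+H(\theta_s-\theta_0)+\tfrac{L_2}{2}\|\theta_s-\theta_0\|(\theta_s-\theta_0)+b_s\Big)\Big].
$$

Return $\sum_{s=0}^{\tau-1}\frac{2(s+1)}{\tau(\tau+1)}\theta_s$.

**Remark 1 (Feasibility).** Assumption 1 controls the losses only on $\mathcal X$. The original proof accordingly takes $x_t\in\mathcal X$ for granted at every round (Huo et al., Appendix D), although step 4 does not enforce it. We need only $x_T\in\mathcal X$, and we state this condition explicitly. It holds automatically if the server projects each iterate, or just the last one, onto $\mathcal X$. Projection changes nothing on a run whose iterates are already feasible. Without feasibility, claim (b) is false (Proposition 3).

## 4 Privacy Analysis

The data enter Algorithm 1 only in step 2, and all $\tau$ local steps reuse the record drawn there. A record that is never drawn cannot affect the adversary's view. This gives claim (a).

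**Theorem 1.** *For any $k,\tau,\sigma,\alpha$ and any $T\ge1$, DP-FCRN, with or without server projection, is $(0,\delta_*)$-DP, where*

$$
\delta_*=1-\Big(1-\frac1m\Big)^T\le\frac Tm. \tag{6}
$$

*In particular, it is $(\varepsilon,\delta_*)$-DP for every $\varepsilon\ge0$.*

**Proof.** See Appendix A.

**Remark 2.** The quantity (6) is the total variation distance between samples drawn with replacement from neighboring datasets (Balle et al., 2018). The notion of $(0,\delta)$-DP is the total variation privacy of Barber and Duchi (2014). Theorem 1 does not need the coordinatewise derivative bounds in Assumption 2 of Huo et al. Its guarantee comes from sampling, so it does not attribute any privacy to sparsification. Remark 5 compares $\delta_*$ with the value constructed inside the original proof.

## 5 Convergence Analysis

The two inequalities in (4) together give $LD<c_1\gamma T$. On the other hand, $f$ varies by at most $L_0D\le LD$ on $\mathcal X$. This gives claim (b), and with it the main theorem.

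**Theorem 2.** *Let Assumption 1 and (3)–(5) hold. Then DP-FCRN is $(\varepsilon,\delta_*)$-DP, and every run with $x_T\in\mathcal X$ satisfies*

$$
f(x_T)-f(x^*)\le c_1\gamma T\le c_1c_2\,\gamma(A+B). \tag{7}
$$

*Hence, when the output is feasible as in Remark 1,*

$$
\mathbb E[f(x_T)]-f(x^*)\le\tilde O\left(\frac{k\log(1/\delta_0)(L_0+L_1D)^2}{\varepsilon^2m^2\mu}\cdot\frac{\sqrt{L_2}\,\big(f(x_0)-f(x^*)\big)^{1/4}}{\mu^{3/4}}\right). \tag{8}
$$

**Proof.** See Appendix B.

**Remark 3.** The notation in (8) has the same meaning as in Huo et al. Their proof also ends at $O(\gamma T)$, and their statement absorbs the doubly logarithmic term $B$ into $\tilde O$. That convention treats $A$ as bounded away from zero. The explicit bound (7) does not need it.

**Remark 4.** Nothing is lost in the hidden constants. The original proof bounds the aggregation error of each round by $2\alpha LD$ and uses (4) to absorb that term. This one term is more than twice our bound $L_0D$ on the entire error. It also follows that (7) holds with $x_0$ in place of $x_T$, so the theorem does not certify progress. Proposition 2 shows that no finer analysis of this algorithm can extend (7) to the regime where $\gamma T$ is small.

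## 6 Evaluation on Quadratic Examples

We now test whether more could have been proved.

### 6.1 Setup

Let $n=1$, $k=d$, $\delta_0=e^{-2}$ and $u=d^{-1/2}(1,\dots,1)$. For $\lambda\ge1$, take

$$
\mathcal X=[-d^{-1/2},d^{-1/2}]^d,\qquad l(x,z)=\tfrac12\|x-zu\|^2,\qquad z\in[-\lambda,\lambda]. \tag{9}
$$

Assumption 1 holds with $D=2$, $\mu=L_2=M=1$, $L_0=\lambda+1$ and $L_1=\sqrt d$. Thus $G=\lambda+1+2\sqrt d$ and $L=G+2$. Gradient coordinates are at most $L_0/\sqrt d$ in absolute value, and Hessian rows have norm $L_1/\sqrt d$, so Assumption 2 of Huo et al. holds too. In all three examples $c_1=1$ and $c_2=10$.

### 6.2 Sharpness of the Privacy Guarantee

**Proposition 1.** *There is an absolute constant $\kappa>0$ with the following property. For all integers $T\ge8$, $1\le d\le T^8$ and $m\ge2\sqrt{dT}$, there is an instance of (9) satisfying (3)–(5) on which $(\varepsilon,\delta)$-DP requires*

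$$
\delta\ge\delta_*-4Te^{-\kappa d}.
$$

**Proof.** See Appendix C.1.

**Remark 5.** Take equality in (3), and put

$$
\varepsilon_s=\frac{\varepsilon m}{\sqrt{20\tau T}},\qquad \varepsilon_s'=\log\Big(1+\frac{e^{\varepsilon_s}-1}{m}\Big).
$$

Appendix B of Huo et al. arrives at $\delta_{\rm H}=1-(1-\delta')(1-\delta_0/m)^{\tau T}$. Its calculation uses $\delta'=\sqrt{\tau T}\,\varepsilon_s'$, which must be at most $1$, although its last line prints the larger $\varepsilon_s$ in place of $\varepsilon_s'$. Concavity of the logarithm gives $\varepsilon_s'\ge\varepsilon_s/m$, so $\delta_{\rm H}\ge\delta'\ge\varepsilon/\sqrt{20}$ on either reading. Therefore $\delta_*\le\delta_{\rm H}$ whenever $\varepsilon m\ge5T$.

Outside this range, $\delta_{\rm H}$ need not be valid. In Proposition 1, let $m=T^2$, $d=\lceil(\log T)^{3/2}\rceil$ and $T\to\infty$. Every valid $\delta$ is then at least $(1-o(1))/T$. These instances have $\tau=2$ and $\varepsilon_s^2\le d/10$ by (10) below. Hence $\delta'\le\sqrt{2T}\,e^{\varepsilon_s}/m=o(1/T)$, and

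$$
\delta_{\rm H}\le\delta'+\frac{2T\delta_0}{m}=\frac{2e^{-2}+o(1)}{T},
$$

which is too small. On the printed reading, $\delta'$ exceeds $1$.

### 6.3 Necessity of the Step-size Hypothesis and of Feasibility

**Proposition 2.** *For all large $T$, there are two instances of (9) with common parameters satisfying (3) and (5), with $T=\Theta(\log\log m)$ and $\gamma=32/m^2$, for which the following holds. For every $\alpha>0$, with or without server projection, one of the two has*

$$
\mathbb E[f(x_T)]-f(x^*)\ge\frac1{16T^2}.
$$

*Since (8) would give $\tilde O(m^{-2})$, neither inequality in (4) can be dropped.*

**Proof.** See Appendix C.2.

**Proposition 3.** *For every $\lambda\ge2$, there is an instance of (9) satisfying (3)–(5), with $L=\lambda+5$ and $\gamma T=L^2/2$, on which the unprojected algorithm has*

$$
\mathbb E[f(x_T)]-f(x^*)\ge\tfrac12\,(L/6-1)^{16}.
$$

*Letting $\lambda\to\infty$ shows that (8) fails without feasibility.*

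**Proof.** See Appendix C.3.

## 7 Conclusion and Future Work

The guarantee for DP-FCRN follows from a sampling coupling and the Lipschitz bound on the feasible set. Its step-size hypothesis confines it to parameters for which every feasible point is accurate enough, and that hypothesis cannot be removed. To reach error $\tilde O(m^{-2})$ in $O(\log\log m)$ rounds, clients must read many records per round. The analysis of such a variant under sparsified communication is left for future work.

## Appendix

### A Proof of Theorem 1

Let $\zeta$ and $\zeta'$ differ only in record $j$ of client $i$. The sampled indices, Gaussian vectors and sparsification masks have a joint law that does not depend on the data. Use the same ones in both runs.

The event $E=\{J_{i,t}\ne j\text{ for all }0\le t<T\}$ has probability $(1-1/m)^T=1-\delta_*$. On $E$ the two runs read identical records, so by induction on $t$ their iterates and messages coincide. Hence, for every measurable $\mathcal O$,

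$$
\mathbb P\{\mathcal A(\zeta)\in\mathcal O\}\le\mathbb P\big(\{\mathcal A(\zeta')\in\mathcal O\}\cap E\big)+\mathbb P(E^c)\le\mathbb P\{\mathcal A(\zeta')\in\mathcal O\}+\delta_*.
$$

The union bound gives $\delta_*\le T/m$. ∎

### B Proof of Theorem 2

Privacy is Theorem 1. As an average of $L_0$-Lipschitz functions, $f$ is $L_0$-Lipschitz on $\mathcal X$. If $x_T\in\mathcal X$, then $L_0\le L$, (4) and (5) give

$$
f(x_T)-f(x^*)\le L_0D\le\alpha LD\le c_1\gamma T\le c_1c_2\,\gamma(A+B).
$$

This is (7). Taking expectations and writing $\gamma(A+B)=\gamma A\,(1+B/A)$ gives (8). ∎

### C Proofs for the Quadratic Examples

Propositions 1 and 3 share a choice of parameters. In (9), let $\lambda\ge2$, $T\ge8$ and $m\ge2\sqrt{dT}$. Take equality in (3), and set

$$
\varepsilon=\frac{2G\sqrt{dT}}{Lm}\le1,\qquad \alpha=\frac L4>1. \tag{10}
$$

Substitution gives

$$
\gamma T=\frac{L^2}{2},\qquad \tau=2,\qquad \sigma^2=\frac{80\log(1.25e^2)L^2}{d}\le\frac{(14L)^2}{d},\qquad B=\log\log\frac{G\sqrt{2T}}{L}.
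$$

Thus (3) and (4) hold. Also $0<B\le T$, because $5/7\le G/L\le1$.

Let $z_t$ be the record drawn in round $t$, and let $w_t$ be the first Gaussian vector of that round. The first solver step has step size $1$ and gradient $x_t-z_tu$. It therefore produces $p_t=\Pi_{\mathcal X}(z_tu-w_t)$. The solver returns $(x_t+2p_t)/3$, and the uploaded message is

$$
v_{1,t}=\frac L6\,(p_t-x_t). \tag{11}
$$

#### C.1 Proof of Proposition 1

Take $\lambda=T^4$ and $x_0=0$. Let every record of $\zeta'$ be $-\lambda$, and obtain $\zeta$ by changing one record to $+\lambda$. Since $m\ge6$, both record means $\bar z$ lie in $[-\lambda,-2\lambda/3]$. Hence $x^*=-u$ and $f(x_0)-f(x^*)=|\bar z|-\frac12$. This gives $T/2\le A\le T$, so (5) holds.

By (11), the adversary can recover $p_t$. Projection onto $\mathcal X$ preserves the sign of each coordinate, and $L\le4\lambda$. Given the sampled indices, the coordinates of $p_t$ therefore have the sign of $z_t$ independently, each with probability

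$$
\Phi\Big(\frac{\lambda}{\sigma\sqrt d}\Big)\ge\Phi(1/56)=:\tfrac12+a,
$$

where $\Phi$ is the standard normal distribution function and $a>0$.

By Hoeffding's inequality (1963), $d$ independent trials with success probability at least $\frac12+a$ yield at most $d/2$ successes with probability at most $e^{-2a^2d}$. Put $\kappa=2a^2$. A majority vote over the coordinates of $p_t$ then fails to give the sign of $z_t$ with probability at most $e^{-\kappa d}$.

Let $\mathcal O$ be the event that the vote is positive in some round. Under $\zeta'$, it has probability at most $Te^{-\kappa d}$. Under $\zeta$, the changed record is drawn with probability $\delta_*$, so $\mathcal O$ has probability at least $\delta_*(1-e^{-\kappa d})$. Now (2) and $\varepsilon\le1$ give

$$
\delta\ge\delta_*-(1+eT)e^{-\kappa d}\ge\delta_*-4Te^{-\kappa d}.\qquad∎
$$

#### C.2 Proof of Proposition 2

We use Le Cam's two-point method, with a construction like that of Barber and Duchi (2014, Proposition 2). In (9), take $d=\lambda=\varepsilon=x_0=1$, $m=4T\lceil e^{e^T}\rceil$ and $q=1/(2T)$. Then $\gamma=32/m^2$, and (3) prescribes the integer $\tau=9m^2/(8T)$. Choose any $\sigma$ allowed by (3).

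Let the first $qm$ records of $\zeta^\pm$ equal $\pm1$, and let the others equal $0$. The error of a point $x$ on $\zeta^\pm$ is $(x\mp q)^2/2$. Thus $A=\Theta(1)$ and $B=T+o(1)$, so (5) holds for large $T$.

Couple the two runs as in Appendix A. With probability at least $1-qT=\frac12$, they draw only zero records and return the same point $x$. Their two errors then sum to $x^2+q^2\ge q^2$. Errors are always nonnegative, so one of the two expected errors is at least $q^2/4=1/(16T^2)$. ∎

#### C.3 Proof of Proposition 3

Use (10) with $d=1$, $T=8$, $m=6$ and $x_0=1$. Let three records equal $\lambda$ and three equal $-\lambda$. Then $f(x)-f(x^*)=x^2/2$ and $A=2^{-1/4}$, so (5) holds.

By symmetry, $\mathbb E[p_t]=0$. Without projection, (11) gives $\mathbb E[x_{t+1}]=(1-L/6)\,\mathbb E[x_t]$. Jensen's inequality now yields

$$
\mathbb E[f(x_8)]-f(x^*)\ge\tfrac12\big(\mathbb E[x_8]\big)^2=\tfrac12\,(L/6-1)^{16}.\qquad∎
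$$
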